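# The Price of Fully Parameter-Free Non-Convex Optimization: Matching Bounds for the Search Range

Claude

*Autonomous unpublished manuscript*

## Abstract

Fully parameter-free methods replace prior knowledge of the smoothness and the initial gap by two user-specified floors, which may be arbitrarily small. Zhao et al. (2026) showed that grid search then loses a logarithm of the floors in every term of the non-convex convergence rate. We determine how much of this loss is necessary. Let $A$ be the product of the floored smoothness and gap, $N$ the logarithm of its ratio to the product of the floors, and $\Delta$ the noise bound. With $T$ stochastic gradients and failure probability $\delta$, the cost of the floors in squared gradient norm is the single additive term

$$\min\left\{A,\ \frac{\Delta^2N\ln(1/\delta)}{T\ln\big(1+\Delta^2T/(AN)\big)}\right\}.$$

We prove that *(i)* every randomized algorithm incurs this term, already in one dimension and even if it knows $A$ and $\Delta$; and *(ii)* a fully parameter-free method attains the rate of tuned SGD plus this term in every dimension, with doubly logarithmic losses only in the terms containing $\delta$. Both results apply once $T$ exceeds roughly $N\ln(1/\delta)$.

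## 1. Introduction

Stochastic gradient descent (SGD) is the standard method for finding stationary points of smooth non-convex objectives. Its best step size depends on the smoothness, the initial sub-optimality and the noise level (Ghadimi & Lan, 2013), and these are rarely known.

Parameter-free methods try to recover the tuned rate without these values. Attia & Koren (2024) and Khaled & Jin (2024) do so by searching a grid within given parameter ranges. Zhao et al. (2026) remove the need for valid ranges. Their method, GRASP-NC, accepts arbitrary floors $L_\epsilon,F_\epsilon>0$ and derives the other end of the range from the gradient at the initial point. Its guarantee replaces the smoothness and the gap by their maxima with the floors, so the user should choose the floors very small. However, each halving of a floor lengthens the grid and takes budget from every run.

We ask what this freedom must cost. The question has a sharp answer, summarized in Table 1.

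**Table 1.** High-probability bounds on the squared gradient norm, without constants and doubly logarithmic factors. Here $\Lambda=\ln(1/\delta)$, and $A$, $N$ and $\mathsf{Price}$ are defined in Section 2. The grid size $N'$ of GRASP-NC is at least $N-1$ unless its estimate of $\|\nabla\ell(x^0)\|^2$ is already below $A/T$. The first row bounds an average over iterates.

| Reference | Fully parameter-free | Bound |
|---|---|---|
| Tuned SGD (see Attia & Koren, 2024, Lemma 1) | no | $\sqrt{A\Delta^2/T}+(A+\Delta^2\Lambda)/T$ |
| Zhao et al. (2026, Theorem 2) | yes | $\sqrt{A\Delta^2N'/T}+(A+\Delta^2\Lambda^2)N'/T$ |
| **Theorem 2** | yes | $\sqrt{A\Delta^2/T}+(A+\Delta^2\Lambda)/T+\mathsf{Price}(\Lambda)$ |
| **Theorem 1** (lower bound) | any algorithm | $\mathsf{Price}(\Lambda)$ |

Our contributions are as follows.

- We prove a lower bound for all randomized gradient methods. It shows that the logarithm of the search range cannot be reduced to a double logarithm, and that it must multiply $\ln(1/\delta)$.
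- We give a fully parameter-free method that matches this bound, including the logarithm in its denominator. Its two leading terms are within an absolute constant of those of tuned SGD.
- We identify how small the floors can be at no cost. For $A=\Delta=1$ and $\delta=1/T$, the rate $O(T^{-1/2})$ is attainable if and only if $L_\epsilon F_\epsilon\ge 2^{-O(\sqrt T)}$.

**Organization.** Section 2 fixes the model. Sections 3 and 4 present the lower bound and the matching method, and Section 5 concludes. The proofs are in the appendices.

## 2. Preliminaries

**Notations.** We write $[j]=\{1,\dots,j\}$ and use the Euclidean norm. Outside Table 1, $O(\cdot)$ hides only absolute constants. A *stratified sample* of size $q$ on a segment consists of one independent uniform point from each of its $q$ equal parts.

### 2.1. Optimization Problem Setup

The objective $\ell:\mathbb R^d\to\mathbb R$ has an $L_\ell$-Lipschitz gradient and attains its minimum. The initial point is $x^0$, and $F_\ell=\ell(x^0)-\min\ell$. Smoothness gives $\|\nabla\ell(x^0)\|^2\le 2L_\ell F_\ell$.

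An algorithm may be randomized. It makes at most $T$ adaptive queries and returns a point $x^{\rm out}$. We use the oracle of Zhao et al. (2026, Theorem 2).

**Assumption 1.** A query at $x$ returns a fresh sample $g(x)$ with $\mathbb E g(x)=\nabla\ell(x)$ and $\|g(x)-\nabla\ell(x)\|\le\Delta$ almost surely.

### 2.2. Definition of the Price

Following Zhao et al. (2026), a method is *fully parameter-free* if its inputs are not required to bear any relation to $L_\ell$, $F_\ell$ or $\Delta$. Like GRASP-NC, our method receives only $x^0,T,\delta$ and floors $L_\epsilon,F_\epsilon>0$. Put

$$\bar L=\max\{L_\ell,L_\epsilon\},\qquad \bar F=\max\{F_\ell,F_\epsilon\}.$$

Let $\phi(u)=u/\ln(1+u)$, with $\phi(0)=1$. This is the logarithmic mean of $1$ and $1+u$, so it is increasing and satisfies $\phi(u)\ge\sqrt{1+u}$.

**Definition 1.** For $A\ge L_\epsilon F_\epsilon$ and $\nu>0$, let

$$N=1+\Big\lfloor\log_2\frac{A}{L_\epsilon F_\epsilon}\Big\rfloor,\qquad \mathcal R=\frac{AN^2}{T^2}\,\phi\Big(\frac{\Delta^2T}{AN}\Big),\qquad \mathsf{Price}(\nu)=\min\{A,\nu\mathcal R\}.$$

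For $\Delta>0$ and $\nu=\ln(1/\delta)$, this is the expression in the abstract. It is nondecreasing in $A$.

## 3. Lower Bound for Parameter-Free Non-Convex Optimization

**An Intuitive Example.** The following heuristic explains the formula. Suppose a function on the line appears to have slope $-a$ everywhere. There are $N$ dyadic length scales compatible with the floors, so a typical scale receives about $n=T/N$ queries.

Beyond the true scale $\bar F/a$, the function must rise repeatedly to stay bounded below. A rise located $j$ doublings above that scale can go unnoticed in two ways:

1. Noise masks it, with probability about $\exp(-na^2/\Delta^2)$.
2. It consists of narrow spikes that all queries miss, with probability about $\exp(-n^2a^2/(2^jA))$.

Choosing the likelier option at each scale gives the total exponent

$$\sum_{j\ge0}\min\Big\{\frac{na^2}{\Delta^2},\frac{n^2a^2}{2^jA}\Big\}\asymp\frac{na^2}{\Delta^2}\ln\Big(1+\frac{n\Delta^2}{A}\Big)=\frac{a^2}{\mathcal R}.$$

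This equals $\ln(1/\delta)$ when $a^2=\mathcal R\ln(1/\delta)$. Appendix A turns the calculation into a proof for adaptive algorithms.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Fix $L_\epsilon,F_\epsilon,A>0$, $\Delta\ge0$ and $\delta\in(0,1/20]$, and suppose that $N\ge8$ and $T\ge N\ln(1/\delta)$. For every $T$-query algorithm, which may depend on all these numbers, there is a one-dimensional instance satisfying Assumption 1 and $\bar L\bar F\le A$ on which*

$$\Pr\Big[\,|\ell'(x^{\rm out})|^2\ge c\,\mathsf{Price}\big(\ln(1/\delta)\big)\Big]>\delta .$$

**Remark 1.** The floors have a price even with exact gradients, namely $AN^2\ln(1/\delta)/T^2$. At $\ln(1/\delta)=T/N$ this equals $AN/T$. Hence the factor $N$ in the noiseless rate of GRASP-NC cannot be removed from a bound that is to hold for all $\delta$.

## 4. A Matching Fully Parameter-Free Method

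**Framework Overview.** The method has three stages.

1. A *sweep* examines all length scales along one ray and finds a reasonable step length. This is the only stage that uses the floors.
2. A short sequence of *trials* runs normalized minibatch descent. Each trial either finds small gradients or supplies a lower bound on the noise, the smoothness or the gap.
3. An *ensemble* step selects one point from the best trial.

Let $\mu=\ln\big((\ln T)/\delta\big)$. If $T<2^{28}\mu$, the method returns $x^0$.

### 4.1. Sweeping the Search Range

The sweep looks for both kinds of rise from Section 3. It pools evidence across consecutive scales, and it re-examines the most extreme observation. Neither operation requires the noise level.

**Algorithm 1 (Sweep).**

1. Average $\lfloor T/8\rfloor$ samples at $x^0$ to get $\hat g^0$. Set $G=\|\hat g^0\|$ and
$$\hat N=\Big\lceil\log_2\Big(2+\frac{G^2}{L_\epsilon F_\epsilon}\Big)\Big\rceil,\quad n=\Big\lfloor\frac{T}{64\hat N}\Big\rfloor,\quad n_1=\Big\lfloor\frac{T}{64\lceil\log_2(2\hat N)\rceil}\Big\rfloor .$$
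If $G=0$ or $n=0$, the whole method returns $x^0$. Otherwise put $v=\hat g^0/G$. A query at $z$ gives the *reading* $Y(z)=G-\langle g(z),v\rangle$.
2. For each level $j\in[\hat N]$, let $h_j=2^jF_\epsilon/G$ and let $S_j$ be the segment from $x^0$ to $x^0-h_jv$. Take one reading at each point of a stratified sample of size $n$ on $S_j$. Call their average $\bar Y_j$.
3. A *window* is a nonempty set $W$ of at most $n_1/n$ consecutive levels. Its *score* is $\sum_{j\in W}(\bar Y_j-G/2)$.
4. To *test* level $j$, compute the following three averages. The test is positive if any of them exceeds $G/4$ in absolute value.
   - **(a)** Average the readings on a new stratified sample of size $n_1$ on $S_j$.
   - **(b)** Among these points and the points of levels $1,\dots,j$, take the one whose reading has the largest absolute value. Average $n_1$ new readings there.
   - **(c)** Take a window $W\subseteq[j]$ of highest score. Take $\lceil n_1/(n|W|)\rceil$ new readings at each of its $n|W|$ points, and average them all.
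5. Declare level $0$ negative and level $\hat N$ positive. By bisection, find a positive level $j$ such that $j-1$ is negative. Return $h=h_j$.

### 4.2. Trials and Ensemble

The state $(h,k,b)$ consists of a step length, a number of steps and a batch size.

**Algorithm 2 (Trials).** Start from $(h,1,1)$. While $\Gamma:=T/(kb)\ge2^{28}$, perform the following trial.

1. Set $\rho=\lfloor\min\{\Gamma,T/\mu\}^{1/4}\rfloor$, $h'=h/\rho$, $k'=\rho^2k$ and $q=\rho b+\lceil n_2/k'\rceil$, with $n_2$ defined below.
2. Start at $x_1=x^0$. For $i\in[k']$, average $q$ samples at $x_i$ to get $\hat g_i$. Set $x_{i+1}=x_i-h'v_i$, where $v_i$ is a unit vector with $\langle\hat g_i,v_i\rangle=\|\hat g_i\|$. Record the list $(x_1,\dots,x_{k'})$ and its value $\bar g=\frac1{k'}\sum_i\|\hat g_i\|$.
3. Draw a stratified sample $z_{i1},\dots,z_{iq}$ on each segment $[x_i,x_{i+1}]$. For each $(i,j)$, query both $x_i$ and $z_{ij}$ and put $Y_{ij}=\langle g(x_i)-g(z_{ij}),v_i\rangle$. Let $\bar Y$ be the average of the $Y_{ij}$, and let $\alpha$ be the average of the $k'q$ new values $\langle g(x_i),v_i\rangle$.
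4. For the pair maximizing $|Y_{ij}|$, repeat this measurement $n_2$ times. Call the average $y$.
5. Apply the first rule whose condition holds.
   - **(i)** If $\alpha<3\bar g/4$, set $b\leftarrow\rho b$.
   - **(ii)** If $\max\{\bar Y,|y|\}>\bar g/4$, set $h\leftarrow h/\rho$ and $k\leftarrow\rho k$.
   - **(iii)** Otherwise, set $k\leftarrow\rho k$.

Every rule multiplies $kb$ by $\rho$. The number $I$ of trials is therefore known in advance, and we set $n_2=\lfloor T/(40I)\rfloor$.

**Algorithm 3 (Ensemble).**

1. Add the one-point list $(x^0)$, with value $G$, to the recorded lists. Choose the list of smallest value.
2. Let $m$ be the least power of two with $m\ge4\ln(4/\delta)$, and let $r=1+\log_2m$. Draw $2m$ candidates independently and uniformly from the chosen list.
3. For $s=m,m/2,\dots,1$, average $\lfloor T/(4rs)\rfloor$ new samples at each of the $2s$ remaining candidates. Keep the $s$ whose averages have the smallest norms.
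4. Return the last candidate.

The guarantee below is proved in Appendix B.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $T\ge3$, $\delta\in(0,1/20]$ and $L_\epsilon,F_\epsilon>0$. Under Assumption 1, put $A=\bar L\bar F$ and*

$$\lambda=\ln\frac{N+\ln T}{\delta},\qquad \omega=\ln(N+\ln T)+\ln^2\lambda .$$

*The method makes at most $T$ queries. If $T\ge C\lambda(N+\ln^3T)$, then with probability at least $1-\delta$,*

$$\|\nabla\ell(x^{\rm out})\|^2\le C\left(\sqrt{\frac{A\Delta^2}{T}}+\frac AT+\frac{\Delta^2\lambda\omega}{T}+\mathsf{Price}(\lambda)\right).$$

**Remark 2.** Both $\omega$ and $\lambda-\ln(1/\delta)$ are doubly logarithmic. When $\delta\le1/(N+\ln T)$, we have $\lambda\le2\ln(1/\delta)$, so the last term matches Theorem 1 up to an absolute constant.

### 4.3. Discussions of Our Results

Together, the theorems determine when the floors are free.

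**Corollary 1.** *Let $\delta=1/T$, and let the floors depend on $T$, with $L_\epsilon F_\epsilon\le1$. Consider guarantees on the squared gradient norm over all instances with $\bar L\bar F\le A=1$.*

- *For $\Delta=1$, the rate $O(T^{-1/2})$ is attainable if and only if $N=O(\sqrt T)$.*
- *For $\Delta=0$, the rate $O(1/T)$ is attainable if and only if $N=O(\sqrt{T/\ln T})$.*

*Proof.* For $N\le T^{2/3}$, we have $\lambda\asymp\ln T$. The price in both theorems is then of order $N/T$ when $\Delta=1$, and of order $N^2\ln T/T^2$ when $\Delta=0$. For larger $N$, raise the floors until $N=\lfloor T^{2/3}\rfloor$. This only shrinks the class, so Theorem 1 still applies. ∎

For comparison, at $\Delta=1$ and $N\asymp\sqrt T$, the guarantee of GRASP-NC is of order $T^{-1/4}$.

**Comparison with Earlier Lower Bounds.** The closest construction is due to Chewi et al. (2023), who hide rises between exact gradient queries on the line. With known parameters, they prove lower bounds of order $A/T^2$ for randomized methods and $A/T$ for deterministic ones. We borrow their hidden rises. We add the averaging over unknown scales, the dependence on $\delta$, and the transition from rises masked by noise to rises missed by sampling.

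Khaled & Jin (2024) rule out tuning-free non-convex guarantees in expectation, which leaves the high-probability question open. For convex problems, Yang & Yang (2026) show that no finite budget suffices when gradient variation can be hidden arbitrarily far away. Carmon & Hinder (2022, 2024) show that, for convex problems with a known Lipschitz constant, an unknown length scale has only a doubly logarithmic price at constant confidence. Theorem 1 shows that the non-convex price is logarithmic.

**Methodology.** Several ingredients of the method are borrowed.

- Bisection over a geometric grid of step sizes follows Carmon & Hinder (2022).
- Estimating a decrease from gradients at random points of a segment is used by Cutkosky et al. (2023).
- The window score is the cumulative sum statistic of Page (1954).
- Rules (i) and (ii) are relatives of adaptive batching (Byrd et al., 2012) and backtracking (Armijo, 1966).
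- Algorithm 3 is sequential halving (Karnin et al., 2013). Its overhead $(\ln\ln(1/\delta))^2$ is familiar from infinite-armed bandits (Grossman & Moshkovitz, 2016; Gong & Sellke, 2023).

## 5. Conclusion

We have determined the cost of user-specified floors in non-convex stochastic optimization with gradient access. The cost is one additive term, which no algorithm can avoid and a fully parameter-free method attains.

Two questions remain. We have not determined which doubly logarithmic factors in Theorem 2 are necessary. Our lower bound also uses the absence of function values, and we do not know how the price decreases with the accuracy of an additional value oracle.

## References

- Armijo, L. Minimization of functions having Lipschitz continuous first partial derivatives. *Pacific J. Math.*, 1966.
- Attia, A. and Koren, T. How free is parameter-free stochastic optimization? *ICML*, 2024.
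- Byrd, R., Chin, G., Nocedal, J., and Wu, Y. Sample size selection in optimization methods for machine learning. *Math. Program.*, 2012.
- Carmon, Y. and Hinder, O. Making SGD parameter-free. *COLT*, 2022.
- Carmon, Y. and Hinder, O. The price of adaptivity in stochastic convex optimization. *COLT*, 2024.
- Chewi, S., Bubeck, S., and Salim, A. On the complexity of finding stationary points of smooth functions in one dimension. *ALT*, 2023.
- Cutkosky, A., Mehta, H., and Orabona, F. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.
- Ghadimi, S. and Lan, G. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.
- Gong, X.-Y. and Sellke, M. Asymptotically optimal pure exploration for infinite-armed bandits. arXiv:2306.01995, 2023.
- Grossman, O. and Moshkovitz, D. Amplification and derandomization without slowdown. *FOCS*, 2016.
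- Karnin, Z., Koren, T., and Somekh, O. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.
- Khaled, A. and Jin, C. Tuning-free stochastic optimization. *ICML*, 2024.
- McDiarmid, C. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- Page, E. S. Continuous inspection schemes. *Biometrika*, 1954.
- Yang, S. and Yang, Y. Optimal parameter-free gradient minimization in $\ell_p$ geometry. arXiv:2608.26688, 2026.
- Zhao, Y., Yan, Y.-H., Attia, A., Koren, T., Zhang, L., and Zhao, P. Towards fully parameter-free stochastic optimization: Grid search with self-bounding analysis. arXiv:2604.16888, 2026.

## A. Omitted Details for Section 3

*Proof of Theorem 1.* Take $x^0=0$, and assume without loss of generality that exactly $T$ queries are made. Set

$$\Lambda=\ln\frac1\delta,\quad n=\Big\lceil\frac{56(T+1)}N\Big\rceil,\quad u=\frac{n\Delta^2}A,\quad a^2=10^{-7}\min\Big\{A,\frac{\Lambda A\phi(u)}{n^2}\Big\}.$$

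We have $\Lambda\le T/N\le n\le113T/N$. Since $\phi$ is increasing, $a^2\ge10^{-7}113^{-2}\,\mathsf{Price}(\Lambda)$. It therefore suffices to force $|\ell'(x^{\rm out})|\ge a$ with probability greater than $\delta$.

Put $J=0$ if $u\le3$, and $J=\lceil\log_2(1+u)\rceil\ge3$ otherwise. In both cases $\phi(u)\le3\cdot2^J$, so

$$\frac{n^2a^2}{A2^J}\le3\cdot10^{-7}\Lambda. \tag{1}$$

If $J>0$, then $J\le3\ln(1+u)$, which gives

$$\frac{a^2nJ}{\Delta^2}\le3\cdot10^{-7}\Lambda. \tag{2}$$

As $\Lambda\le n$, this also implies $3a\le\Delta/4$.

**The Instances.** For $s\in\{0,\dots,N-1\}$, let

$$F_s=2^sF_\epsilon,\qquad L_s=A/F_s\ge L_\epsilon,\qquad D=D_s=F_s/(2a).$$

We first define a base slope $p_s$. If $J=0$, let $p_s\equiv-a$. Otherwise, let $p_s=-a$ outside $[D,2^JD]$ and $p_s=3a$ on $[2D,2^{J-1}D]$. Interpolate linearly on the two remaining intervals, which we call *ramps*. The function $p_s$ is $L_s$-Lipschitz because $8a^2\le A$.

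For each $i\ge0$, put $y=2^{J+i}D$ and divide $[y,2y)$ into $M_i=\lceil40n2^{i/4}\rceil$ equal half-open cells. Independently for each $i$, choose a uniformly random set of

$$r_i=\Big\lceil\frac{24a^2M_i^2}{A2^{J+i}}\Big\rceil$$

cells. By (1) and $M_i\le41n2^{i/4}$,

$$r_i\le1+\Lambda/10\le M_i/2. \tag{3}$$

On each chosen cell, place a nonnegative tent that vanishes at the endpoints and has slopes $\pm L_s$. Let $\tau$ be the sum of the tents, and define

$$\ell(x)=\int_0^x\big(p_s(t)+\tau(t)\big)\,dt .$$

The tents and ramps have disjoint interiors, so $\ell$ is $L_s$-smooth.

A tent in $[y,2y]$ has area $L_s(y/M_i)^2/4$, so the tents there have total area at least $3ay$. Consequently,

$$\ell(2y)\ge\ell(y)+2ay,\qquad \min_{[y,2y]}\ell\ge\ell(y)-ay .$$

At the first such point $y=2^JD$, direct integration gives $\ell(y)=2ay-\kappa aD$, where $\kappa=3$ if $J=0$ and $\kappa=6$ otherwise. By induction, $\ell\ge ay-\kappa aD\ge-2aD$ on every interval $[y,2y]$. To the left of $2^JD$, we have $\ell\ge-9aD/8$.

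Thus $\ell$ tends to infinity in both directions and has gap at most $2aD=F_s$. In particular, $\bar L\bar F\le L_sF_s=A$.

The oracle returns $\tau(x)$ plus a *base reply*. If $J=0$, the base reply is $-a$. Otherwise it takes the values $\pm\Delta/2$ with mean $p_s(x)$. The oracle is unbiased, and its error is at most $\Delta$.

**Choosing the Scale.** Let $Q$ be the law of a run in which all replies have mean $-a$. They are constant if $J=0$, and take the values $\pm\Delta/2$ otherwise. This law does not depend on $s$.

Among the $T$ queries and the output, let $t_j$ be the number of points in $[2^jD_0,2^{j+1}D_0)$. Define

$$Z_s=\frac1J\sum_{j=0}^{J-1}t_{s+j}+\sum_{i\ge0}2^{-i/8}\,t_{s+J+i},$$

omitting the first term when $J=0$. Since $\sum_{i\ge0}2^{-i/8}<12.1$, every run satisfies

$$\sum_{s=0}^{N-1}Z_s\le14(T+1)\le nN/4 .$$

Let $E_s$ be the event that $Z_s\le n$ and the output is not in the interior of a ramp of $p_s$. In any run, the first condition fails for at most $N/4$ values of $s$. The second fails for at most $2\le N/4$ values. We may therefore fix $s$ with $Q(E_s)\ge1/2$.

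**Masking the First Rise.** Let $P$ be the law of a run that receives the base replies for $p_s$, with no tents. We claim that

$$P(E_s)\ge\tfrac14e^{-\Lambda/8}. \tag{4}$$

This is immediate if $J=0$, since then $P=Q$. Otherwise, let $\mathcal L=dQ/dP$ be the likelihood ratio of the transcript, including the algorithm's random seed. Under $P$, its factor at a query $x_t$ has conditional second moment

$$1+\frac{(p_s(x_t)+a)^2}{\Delta^2/4-p_s(x_t)^2}\le\exp\Big(\frac{6(p_s(x_t)+a)^2}{\Delta^2}\Big).$$

Writing $V=\sum_t(p_s(x_t)+a)^2$, iterated conditioning gives $\mathbb E_P[\mathcal L^2e^{-6V/\Delta^2}]\le1$.

On $E_s$, at most $nJ$ queries lie in $[D,2^JD)$, so $V\le16a^2nJ$. Cauchy–Schwarz and (2) now yield

$$\tfrac14\le Q(E_s)^2\le P(E_s)\,\mathbb E_P[\mathcal L^2\mathbf 1_{E_s}]\le P(E_s)\,e^{96a^2nJ/\Delta^2}\le P(E_s)\,e^{\Lambda/8}.$$

This proves (4).

**Missing the Later Rises.** Generate a run under $P$, and draw the tents independently. On $E_s$, the queries and the output occupy at most $n2^{i/8}$ cells of the $i$-th interval. By (3), the conditional probability that no occupied cell is chosen is at least

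$$\prod_{i\ge0}\Big(1-\frac{2n2^{i/8}}{M_i}\Big)^{r_i}\ge\prod_{i\ge0}\Big(1-\frac{2^{-i/8}}{20}\Big)^{r_i}\ge\exp\Big(-\frac{12.1}{19}\Big(1+\frac\Lambda{10}\Big)\Big)\ge\frac12e^{-\Lambda/8}.$$

When this happens, adding the tents changes no reply, so the run on the actual instance is identical. Its output avoids the tents and the interiors of the ramps, and hence $|\ell'(x^{\rm out})|\ge a$.

Averaged over the tents, this has probability at least $\delta^{1/4}/8>\delta$. Some fixed choice of tents gives the required instance. ∎

## B. Omitted Details for Section 4

We prove Theorem 2, using Lemmas 1 and 2 from Appendix C. Write $L=\bar L$ and $F=\bar F$. For a large absolute constant $C_1$, put

$$\gamma^2=C_1\left(\sqrt{\frac{A\Delta^2}T}+\frac AT+\frac{\Delta^2\lambda\omega}T+\mathsf{Price}(\lambda)\right),\qquad K=\frac A{\gamma^2},\qquad B=1+\frac{\Delta^2}{\gamma^2}.$$

These quantities appear only in the analysis. We write $y\gg z$ when $y\ge C'z$ for a constant $C'$ that can be made arbitrarily large by increasing $C_1$ and the constant in the hypothesis on $T$. In particular,

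$$T\gg KB,\qquad T\gg B\lambda. \tag{5}$$

Section B.2 uses $O(N^2)$ events, each with conditional failure probability at most $2e^{-C'\lambda}$. Section B.3 uses $O(\ln T)$ events, each with conditional failure probability at most $2e^{-C'\mu}$. For large $C'$, all of them hold with probability at least $1-\delta/2$. We assume each event once it has been introduced.

### B.1. Oracle Budget

Each test uses at most $4n_1$ queries, and there are at most $\lceil\log_2\hat N\rceil$ tests. Algorithm 1 thus uses at most $T/8+T/64+T/16\le T/4$ queries.

A trial uses

$$3k'q+2n_2\le6\rho^3kb+5n_2\le6T\Gamma^{-1/4}+5n_2$$

queries. Since $\rho\ge16$, the quantity $\Gamma^{-1/4}$ at least doubles between trials, and it never exceeds $2^{-7}$. Algorithm 2 therefore uses at most $6T/64+T/8\le T/4$ queries. Algorithm 3 uses at most $T/2$.

There are $O(\ln\mu)$ trials with $\Gamma>T/\mu$. Each later trial has $\rho\ge\Gamma^{1/5}$, so there are $O(\ln\ln T)$ of them. Hence $I=O(\min\{\omega,\ln T\})$, and

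$$n_2\gg B\mu,\qquad n_2^2\gg\rho K\mu . \tag{6}$$

The second inequality uses $K\le T$, $\rho\le(T/\mu)^{1/4}$ and $(T/\mu)^{3/4}\gg\ln^2T$.

### B.2. Analysis of the Sweep

By (5) and Lemma 1, we may assume $\|\hat g^0-\nabla\ell(x^0)\|\le\gamma/32$. We show that if $G\ge\gamma$, then Algorithm 1 returns a length satisfying

$$\frac{\gamma}{16L}\le h\le\frac{16F}{\gamma}. \tag{7}$$

In particular, an early return can occur only when $G<\gamma$, in which case $x^0$ satisfies the theorem.

**Sample Sizes.** Suppose $G\ge\gamma$. Then $\gamma^2\le G^2\le3A$, so $\hat N\le N+3\le4N$. It follows that

$$n_1\ge n\ge\frac T{512N}\gg\lambda,\qquad n_1\gg B\lambda .$$

Also $\mathsf{Price}(\lambda)<A$ when $C_1>3$, so $\gamma^2\ge C_1\lambda\mathcal R$.

Put $u=\Delta^2T/(AN)$ and $J_0=1+\lfloor\frac12\log_2(1+u)\rfloor$. Since $J_0\ge\frac12\ln(1+u)$ and $2^{J_0}\le2\sqrt{1+u}\le2\phi(u)$,

$$\frac{\Delta^2N}{TJ_0}\le2\mathcal R,\qquad\frac{2^{J_0}AN^2}{T^2}\le2\mathcal R .$$

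Let $J=\min\{J_0,\lfloor n_1/n\rfloor\}$. Then $nJ\ge\min\{nJ_0,n_1/2\}$, and we obtain

$$nJ\gg B\lambda,\qquad n^2\gg2^JK\lambda. \tag{8}$$

**Oracle Noise.** Let $X(z)=G-\langle\nabla\ell(z),v\rangle$, so that $|Y(z)-X(z)|\le\Delta$. Let $\bar X_j$ be the average of $X$ over the points of level $j$.

Since $n_1\gg B\lambda$, we may assume that each average in each test is within $G/32$ of the corresponding average of $X$. We may also assume that every window satisfies

$$\Big|\sum_{j\in W}(\bar Y_j-\bar X_j)\Big|\le\frac{(|W|+J)G}{16}. \tag{9}$$

Indeed, Hoeffding's inequality and $(|W|+J)^2\ge4|W|J$ bound the failure probability of one window by $2\exp(-nJG^2/(128\Delta^2))$.

**Short Levels Test Negative.** If $h_j\le G/(16L)$, then $|X|\le3G/32$ throughout $S_j$. All three averages of the test have absolute value at most $G/8$, so the test is negative. Since also $h_{\hat N}\ge G/L$, the returned length satisfies $h>G/(16L)$.

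**Long Levels Test Positive.** Let $j_0$ be the least positive integer with $2^{j_0}F_\epsilon\ge8F$. Then $2^{j_0}F_\epsilon<16F$. For $j\ge j_0$, the mean of $X$ on $S_j$ is

$$G-\frac{\ell(x^0)-\ell(x^0-h_jv)}{h_j}\ge\frac{7G}8 .$$

Consider a tested level $j\ge j_0$, and let $W^*=\{j_0,\dots,j_0+J-1\}$. If $j\in W^*$, apply Lemma 2 to the values of $X$ on the new sample in part (a). Otherwise $W^*\subseteq[j]$, and we apply it to the $nJ$ points of $W^*$.

In both cases there are at least $nJ$ values, and each ranges over an interval of length at most $8\cdot2^JA/(Gn)$. Take $H=G+2\Delta$ and $\theta=G/16$. By (8), we may assume that one of the following holds.

- *Some point of the sample has $|X|>G+2\Delta$.* The point selected in part (b) then has $|X|>G$, and the test is positive.
- *The sample average of $X$ is at least $13G/16$.* If $j\in W^*$, part (a) makes the test positive. Otherwise, (9) shows that $W^*$ has score at least $3JG/16$. The window $W$ selected in part (c) has at least this score. Applying (9) again,
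$$\sum_{i\in W}\bar X_i\ge\frac{|W|G}2+\frac{3JG}{16}-\frac{(|W|+J)G}{16}\ge\frac{7|W|G}{16}.$$
So part (c) makes the test positive.

The bisection therefore returns a level at most $j_0$, and $h<16F/G$. This proves (7).

### B.3. Analysis of the Trials

Let $X_{ij}=\langle\nabla\ell(x_i)-\nabla\ell(z_{ij}),v_i\rangle$, so that $|Y_{ij}-X_{ij}|\le2\Delta$. Every trial has $k'q\ge n_2$. By (6) and Lemma 1, whatever the value of $G$, we may assume in every trial that

$$\frac1{k'}\sum_i\|\nabla\ell(x_i)\|\le\bar g+\gamma,\qquad\frac1{k'}\sum_i\|\hat g_i-\nabla\ell(x_i)\|\le\frac{\Delta}{\sqrt q}+\frac\gamma{16}. \tag{10}$$

We may likewise assume that oracle noise changes each of $\alpha$, $\bar Y$ and $y$ by at most $\gamma/32$.

We claim that some recorded list, possibly $(x^0)$, has value below $\gamma$. Suppose not. We prove by induction that

$$b\le256B,\qquad h\ge\frac\gamma{16L},\qquad kh\le\frac{16F}\gamma. \tag{11}$$

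These inequalities hold initially by (7).

**Case of Rule (i).** If $\rho b\ge256B$, then (10) gives $\alpha\ge\bar g-\gamma/8-\gamma/32>3\bar g/4$. The rule can therefore apply only when $\rho b<256B$, and (11) is preserved.

**Case of Rule (ii).** If $h'\le\gamma/(16L)$, then $|X_{ij}|\le\gamma/16$ for all $i,j$, so $\max\{\bar Y,|y|\}<\bar g/4$. The rule can therefore apply only when $h'>\gamma/(16L)$. It leaves $kh$ and $b$ unchanged, so (11) is preserved.

**Case of Rule (iii).** Condition on the path, before its stratified samples are drawn. Its length is $k'h'=\rho kh\le16\rho F/\gamma$. Each $X_{ij}$ thus ranges over an interval of length at most $16\rho K\gamma/n_2$.

Apply Lemma 2 with $H=\bar g+4\Delta$ and $\theta=\bar g/16$, and write $\bar X$ for the average of the $X_{ij}$. By (6), we may assume that

$$\max_{i,j}|X_{ij}|>\bar g+4\Delta\qquad\text{or}\qquad\mathbb E\bar X\le\bar X+\bar g/16 .$$

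In the first case, the pair selected in step 4 has $|X_{ij}|>\bar g$, so rule (iii) is not reached. Hence, when rule (iii) applies, integration along the path gives

$$\frac{\ell(x^0)-\ell(x_{k'+1})}{k'h'}=\frac1{k'}\sum_i\langle\nabla\ell(x_i),v_i\rangle-\mathbb E\bar X\ge\Big(\frac34-\frac1{32}\Big)\bar g-\Big(\frac14+\frac1{32}+\frac1{16}\Big)\bar g\ge\frac{3\gamma}8 .$$

The numerator is at most $F$, so $\rho kh\le8F/(3\gamma)$. Again (11) is preserved.

Finally, (11) implies $kb\le2^{16}KB$, while termination requires $kb>2^{-28}T$. This contradicts (5) and proves the claim. By (10) and the accuracy of $\hat g^0$, the list chosen by Algorithm 3 has average true gradient norm at most $2\gamma$.

### B.4. Analysis of the Ensemble

By Markov's inequality, each candidate has gradient norm at most $8\gamma$ with probability at least $3/4$. By Hoeffding's inequality, at least $m$ of the $2m$ candidates have this property, except with probability $e^{-m/4}\le\delta/4$.

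In the round with $2s$ candidates, let $e_s$ be the sum of the norms of their estimation errors, divided by $s$. The average true gradient norm of the retained set exceeds that of any other $s$-element subset by at most $e_s$. To see this, cancel the common elements and compare the estimated norms of the rest.

In the first round, compare with $m$ good candidates. In later rounds, compare with the better half of the current candidates. This gives

$$\|\nabla\ell(x^{\rm out})\|\le8\gamma+\sum_se_s .$$

The hypothesis on $T$ ensures that each batch has size at least $T/(8rs)$. By Lemma 1, $e_s$ has conditional mean at most $2\Delta\sqrt{8rs/T}$ and conditional variance proxy at most $16r\Delta^2/T$. Summing over the $r$ rounds shows that, except with probability $\delta/4$,

$$\sum_se_s=O\left(\Delta\sqrt{\frac{rm}T}+\Delta r\sqrt{\frac{\ln(4/\delta)}T}\right)=O\left(\Delta\sqrt{\frac{\lambda\ln^2\lambda}T}\right)=O(\gamma).$$

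The total failure probability is at most $\delta$, which proves Theorem 2. ∎

## C. Supporting Lemmas

A random variable $Z$ has *variance proxy* $\sigma^2$ if $\mathbb Ee^{t(Z-\mathbb EZ)}\le e^{t^2\sigma^2/2}$ for all real $t$. Deterministic conditional variance proxies add along an adapted sequence. A total proxy $\sigma^2$ gives the tail bound $2e^{-z^2/(2\sigma^2)}$ for a deviation of size $z$ from the sum of conditional means.

**Lemma 1 (Standard Concentration).** *Let $\hat g$ be the average of $q$ fresh samples at $x$, and let $v$ be a fixed unit vector. Each of $\|\hat g\|$, $\|\hat g-\nabla\ell(x)\|$ and $\langle\hat g,v\rangle$ has variance proxy $\Delta^2/q$. Moreover,*

$$\mathbb E\|\hat g\|\ge\|\nabla\ell(x)\|,\qquad\mathbb E\|\hat g-\nabla\ell(x)\|\le\Delta/\sqrt q .$$

*Proof.* Changing one sample changes each quantity by at most $2\Delta/q$. The exponential moment form of the bounded differences inequality (McDiarmid, 1989) gives the proxy $\frac14q(2\Delta/q)^2=\Delta^2/q$. The bounds on the means follow from Jensen's inequality. ∎

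The next lemma says that a sample is unlikely to underestimate its mean without displaying a large value. Its exponent depends on the range $w$ through $1/w$, whereas Hoeffding's inequality gives $1/w^2$. This is what allows the sweep to match Theorem 1.

**Lemma 2.** *Let $X_1,\dots,X_M$ be independent, each taking values in some interval of length at most $w$. For all $H,\theta>0$,*

$$\Pr\Big[\max_i|X_i|\le H\ \text{ and }\ \frac1M\sum_i(\mathbb EX_i-X_i)\ge\theta\Big]\le\exp\Big(-\frac M4\min\Big\{\frac{\theta^2}{H^2},\frac\theta w\Big\}\Big).$$

*Proof.* Let $p_i=\Pr[|X_i|>H]$. If some $p_i=1$, the claim is trivial. Otherwise $|X_i|\le H+w$ almost surely, so the clipping $\tilde X_i$ of $X_i$ to $[-H,H]$ satisfies $\mathbb EX_i-\mathbb E\tilde X_i\le p_iw$.

For $0<t\le1/(2w)$, Cauchy–Schwarz and Hoeffding's lemma give

$$\mathbb E\big[\mathbf 1_{\{|X_i|\le H\}}e^{t(\mathbb EX_i-X_i)}\big]\le e^{tp_iw}\sqrt{1-p_i}\,\Big(\mathbb Ee^{2t(\mathbb E\tilde X_i-\tilde X_i)}\Big)^{1/2}\le e^{t^2H^2}.$$

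By independence and Markov's inequality, the probability in the lemma is at most $\exp\big(M(t^2H^2-t\theta)\big)$. Taking $t=\frac12\min\{\theta/H^2,1/w\}$ completes the proof. ∎
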